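# Estimating epistatic variance of any fixed order from trans-ancestry genetic correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When loci interact, genetic drift changes their additive effects and lowers the trans-ancestry genetic correlation. We show that this change can be used to measure the interactions. Consider an arbitrary fixed genotype-phenotype map of bounded norm, with interactions of order at most $D$ among $p$ observed variants and no dominance. The map is shared by all populations up to location and scale. The variants form independent linkage disequilibrium (LD) blocks of bounded size, which drift nondegenerately along a known population tree.

We prove that all $D$ genetic variance components can be estimated consistently, in polynomial time at each fixed accuracy, from one cohort of size $n\gg p$ and $D$ cohorts of size $n_z\gg\sqrt p$. The small cohorts come from an outgroup and from $D-1$ populations with distinct split times. No sparsity, low-rank or random effect assumption is needed. A single population requires $n\gg p^{D/2}$. For $D\ge3$ and $n_z\le n=O(p^{3/2})$, both of our sample size conditions are necessary. The noise may depend on genotype in all these results, and the constants in the upper bound are not explicit.

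**Keywords.** Broad-sense heritability; Epistasis; Genetic drift; Minimax sample size; Trans-ancestry genetic correlation.

## 1 Introduction

Genetic effects estimated in genome-wide association studies (GWAS) transfer imperfectly between ancestries. Zhao, Yang and Zhu (2022) measured this with unbalanced data. They trained a polygenic score in a large cohort, evaluated it in a small cohort of another ancestry, and corrected the resulting correlation for prediction error and LD differences. Their estimates between White and Asian participants of the UK Biobank average $0.809$. What does such a number reveal about genetic architecture?

One source of a correlation below one is epistasis. The additive effect of a variant is an average over genetic backgrounds, and drift changes those backgrounds. Barton and Turelli (2004) and Hill, Barton and Turelli (2006) computed the expected effect of drift on variance components under general epistasis. Legarra et al. (2021) related the correlation of additive effects to population divergence and non-additive variance. We study the inverse problem of recovering the epistatic variance from data on several ancestries. This variance separates broad-sense from narrow-sense heritability and is central to the debate on missing heritability (Zuk et al., 2012).

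There are two obstacles. The first is sample size. With known LD, additive variance is estimable from $n\gg\sqrt p$ individuals (Dicker, 2014; Kong and Valiant, 2018). Even pairwise epistatic variance needs millions of unrelated individuals (Hivert et al., 2021), which has motivated designs based on founder populations (Young and Durbin, 2014). The second obstacle is that population history happened once. Formulas for expectations over drift do not describe a single realization. For a general map, the genetic correlation stays random however many loci contribute.

We overcome both obstacles with a fixed number of populations, only one of which needs a large cohort. The large cohort is used to learn a space of polygenic scores. The small cohorts are used to estimate a matrix-valued genetic correlation on that space. Unlike the scalar correlation, this matrix is asymptotically a polynomial in the amount of shared drift, for almost every history. Its integral determines all variance components.

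Random changes of the input distribution are known to simplify the learning of decision trees, juntas and single-index models (Kalai, Samorodnitsky and Teng, 2009; Cornacchia, Mikulincer and Mossel, 2025). Those results concern functions with a short description. Our maps have order $p^D$ free coefficients and cannot be learned at our sample sizes. Our proof uses the decomposition of a polynomial into nearly Gaussian pieces, developed by De and Servedio (2014), Kane (2017) and Herry, Malicet and Poly (2024). We prove the version we need with ultraproducts, in the spirit of Erman, Sam and Snowden (2019). The new steps are to follow this decomposition along a population tree and to recover the variance of its unlearnable parts from unbalanced samples.

Section 2 gives the model, Section 3 the estimator and main theorem, and Section 4 the lower bounds. Section 5 discusses limitations. Proofs are in the appendices.

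## 2 Modeling framework

### 2.1 Model setups and assumptions

There are populations $k=0,1,\dots,K$, and we observe $n_k$ pairs $(x,y)\in\mathbb R^p\times\mathbb R$ from population $k$. Population 1 is the target. The coordinates of $x$ are divided into $L$ known blocks of size at most $B$.

**Genotypes.** Each population has its own random allele frequencies and LD.

**Condition 1.**

(a) Each block $i$ has a random tuple of laws $(P_{0i},\dots,P_{Ki})$ on the ball of radius $B$. These tuples, called the drift, are independent across blocks. Given the drift, individuals are independent, and genotypes in population $k$ have law $\bigotimes_iP_{ki}$, with mean $\mu_k$ and covariance $\Sigma_k$.

(b) The matrix $\Omega=\mathrm E\Sigma_1$ satisfies $\Omega\succeq B^{-1}I$. For a vector $\bar\mu$ and fixed numbers $F_{kl}\ge0$,
$$\mathrm E\mu_k=\bar\mu,\qquad \mathrm{Cov}(\mu_k,\mu_l)=F_{kl}\Omega .$$

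(c) For a fixed nondecreasing function $\omega$ with $\omega(0+)=0$, every block satisfies
$$\mathrm P\{\lambda_{\min}(\Sigma_{ki})\le u\}\le\omega(u),\qquad \mathrm P(\mu_{1i}\in A)\le\omega(\mathrm{Leb}\,A)$$
for all $k$, all $u>0$ and all Borel sets $A$.

For example, let a block record diploid haplotype counts, with one haplotype omitted. Let the frequencies follow Dirichlet transitions along a tree (Balding and Nichols, 1995), starting from ancestral frequencies bounded away from zero. Then (b) holds with $F_{kl}=2\vartheta_{kl}/(1-\vartheta_{11})$, where $\vartheta$ is the coancestry matrix. Part (c) holds by compactness, because the law of the drift is continuous in total variation in the ancestral frequencies.

**Genetic effects and errors.** A set $S$ of coordinates is *admissible* if it meets each block at most once. Write $x^S=\prod_{a\in S}x_a$ and $\bar x=\Omega^{-1/2}(x-\bar\mu)$.

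**Condition 2.** Given the drift, observations from population $k$ are i.i.d. copies of
$$y=b_k+\sigma_kf(x)+\epsilon,\qquad f(x)=\sum_{S\text{ admissible},\ 1\le|S|\le D}f_S\,\bar x^S .$$
The parameters are deterministic, with $\sum_Sf_S^2\le1$, $b_k\in\mathbb R$, $\sigma_k\in[1/2,2]$ and $\sigma_1=1$. The error satisfies $\mathrm E(\epsilon\mid x,\text{drift})=0$ and $\mathrm E\epsilon^4\le1$. Its conditional law is otherwise arbitrary.

Thus $f$ may mix large-effect loci, dense interactions and products of polygenic scores. The free intercepts allow environmental differences between population means.

**Population history.** Put $t_k=F_{1k}$, the drift that population $k$ shares with the target.

**Condition 3.** We have $K=D$, $t_1>t_2>\dots>t_D\ge t_0>0$, and $F_{0k}=t_0$ for $1\le k\le D$. The differences $t_1-t_k$ are known.

In words, population 0 is an outgroup, and populations $2,\dots,D$ left the lineage of the target at distinct times. Drift rates may differ between branches. The differences $t_1-t_k$ are normalized $f_3$-statistics (Patterson et al., 2012), since $\mathrm E(\mu_1-\mu_0)^T(\mu_1-\mu_k)=(t_1-t_k)\,\mathrm{tr}\,\Omega$ for $k\ge1$. None of $\bar\mu$, $\Omega$, $\mu_k$, $\Sigma_k$, $b_k$ or $\sigma_k$ is assumed known.

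### 2.2 Heritability and trans-ancestry genetic correlation

Define
$$\phi_k(v)=\sigma_k\{f(\mu_k+\Sigma_1^{1/2}v)-f(\mu_k)\}.$$
Let $V_j$ be the sum of the squared coefficients of degree $j$ in $\phi_1$. Then $V_1$ is the additive variance in the target, $V_2$ is the additive-by-additive variance, and so on. The total genetic variance is
$$V=V_1+\dots+V_D=\mathrm{Var}_1f,$$
where $\mathrm{Var}_k$ is the variance in population $k$ given the drift. The broad-sense heritability is $V/\mathrm{Var}_1y$. The sample variance estimates its denominator, so we focus on the $V_j$.

The coefficient vector of the population linear regression of $y$ on $x$ is $\beta_k=\sigma_k\nabla f(\mu_k)$. The trans-ancestry genetic covariance and correlation, weighted by the LD of the target, are
$$\gamma_{kl}=\beta_k^T\Sigma_1\beta_l,\qquad \varphi_{kl}=\gamma_{kl}/(\gamma_{kk}\gamma_{ll})^{1/2}.$$

## 3 Estimation using genetic-predicted traits

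### 3.1 What scalar correlations measure

Let $\xi(t)=\sum_Sf_S^2t^{|S|}$. For $a,b\ge1$, form the matrix $(f_{S\cup S'})_{|S|=a,|S'|=b}$, with zero entries for overlapping sets. Let $\delta(f)$ be the largest of the operator norms of these matrices and the absolute linear coefficients of $f$.

**Proposition 1.** *Under Conditions 1 and 2, with errors in $L^2$,*
$$\gamma_{kl}=\sigma_k\sigma_l\,\xi'(F_{kl})+O(\delta(f)),\qquad V=\xi(t_1+1)-\xi(t_1)+O(\delta(f)).$$

This is a concentration version of the classical expectation formulas. Suppose that Condition 3 holds, $\delta(f)\to0$, and $\xi(1)$ stays away from zero. With $C(t)=\xi'(t)/\xi'(t_1)$, we obtain
$$\frac{\varphi_{10}\,\varphi_{1k}}{\varphi_{0k}}=C(t_k)+o_p(1),\qquad \frac V{V_1}=\int_0^1C(t_1+t)\,dt+o_p(1). \tag{1}$$
Since $C$ has degree less than $D$, its values at $t_1,\dots,t_D$ determine $V/V_1$.

Formula (1) fails for general maps. Let $f=gg'$, where $g$ and $g'$ are linear scores of unit norm with small coefficients on disjoint halves of the genome. With unit scales,
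$$\gamma_{kl}=g(\mu_k)g(\mu_l)+g'(\mu_k)g'(\mu_l)+o_p(1),$$
which remains random as $p\to\infty$. However, each factor separately obeys (1). In general, $f$ is asymptotically a polynomial in latent traits that behave in this way. We cannot learn these traits, but we can learn the span of their additive parts and apply (1) there.

### 3.2 Consistent estimators for arbitrary maps

Put
$$\nu=\min\Big\{p,\ \frac{n_1}p,\ \min_kn_k,\ \min_{2\le k\le D}\frac{n_0n_k}p\Big\},\qquad \kappa=\nu^{-1/(8D)}.$$
Use half of cohort $k$ to compute the blockwise sample covariance $\widehat\Sigma_k$. For $k\ne1$, the other half forms one batch. For $k=1$, divide it into batches $\ell=0,1,\dots$ of size $\lfloor2^{-\ell-2}n_1\rfloor$.

Within a batch, group the individuals into triples $(x,y),(x',y'),(x'',y'')$ and set
$$\tilde y=y-y'',\qquad \tilde x=\widehat\Sigma_1^{1/2}(\widehat\Sigma_k+\kappa I)^{-1}(x-x'),\qquad \widehat\phi_k(v)=\operatorname{ave}\ \tilde y\sum_S\tilde x^Sv^S .$$
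The sum is over admissible $S$ with $1\le|S|\le D$, and the average is over triples.

For a matrix $u$ with orthonormal columns $u_i$, let $T(\phi,u)$ be the matrix with columns
$$\nabla\partial_{u_{i_1}}\cdots\partial_{u_{i_j}}\phi(0),\qquad 0\le j<D,$$
over all ordered tuples. Its first column contains the additive effects. The others contain the interactions of each variant with products of the scores $u_i$. The estimator has tuning parameters $r\in\mathbb N$ and $\lambda>0$.

**Step 1: learn scores in the large cohort.** From batch 0, compute $\widehat M=\operatorname{ave}\,\tilde y\,1\{|\tilde y|\le\nu^{1/4}\}\,\tilde x\tilde x^T$ and set its diagonal blocks to zero. Start with empty $u$. In round $\ell=1,\dots,r$, use batch $\ell$ to form
$$(I-uu^T)\,[\,\widehat M,\ T(\widehat\phi_1,u)\,].$$
Among its $\ell$ leading left singular vectors, append to $u$ those with singular value at least $1/\ell$.

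**Step 2: estimate correlation matrices in the small cohorts.** For $k\ne1$, put
$$\widehat T_k=T(\widehat\phi_k,u),\qquad \widehat A_k=u^T\widehat T_k,\qquad \widehat Z_k=\widehat T_k\widehat A_k^T(\widehat A_k\widehat A_k^T+\lambda I)^{-1}.$$
With $\psi(t)=1/\max(t,1)$ applied to eigenvalues, set $\widehat C_1=I$ and
$$\widehat C_k=\psi\{(\widehat Z_0^T\widehat Z_k+\widehat Z_k^T\widehat Z_0)/2\},\qquad 2\le k\le D.$$

**Step 3: interpolate and integrate.** Let $\widehat C(t)$ be the matrix polynomial of degree less than $D$ with $\widehat C(t_k)=\widehat C_k$ for $1\le k\le D$. Put $\widehat\Gamma(z)=\int_0^z\widehat C(t_1+t)\,dt$. Using batch $r+1$, let $\widehat\Phi_m$ be the $m$th derivative tensor of $a\mapsto\widehat\phi_1(ua)$ at zero. Define $\widehat V_j^{r,\lambda}$ as the coefficient of $z^j$ in
$$\sum_{m=1}^D\frac1{m!}\big\langle\widehat\Phi_m,\ \widehat\Gamma(z)^{\otimes m}\widehat\Phi_m\big\rangle .$$
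Set the estimate to zero if $u$ or a required batch is empty.

**Theorem 1.** *Fix $D\ge2$, $B$, $F$, $\omega$ and $\varepsilon\in(0,1)$. There are a number $\nu_0$ and weights on finitely many pairs $(r,\lambda)$, depending only on these quantities, with the following property. Let $\widehat V_j$ be the weighted median of the $\widehat V_j^{r,\lambda}$. For every model satisfying Conditions 1–3 with $\nu\ge\nu_0$,*
$$\mathrm P\Big(\max_{1\le j\le D}|\widehat V_j-V_j|>\varepsilon\Big)\le\varepsilon .$$
*The probability is over the drift and the samples. The estimator runs in time polynomial in $p$ and $\sum_kn_k$.*

In particular, $n_1\gg p$ and $n_k\gg\sqrt p$ for $k\ne1$ suffice for every fixed $D$. If the outgroup also has order $p$ individuals, the remaining cohort sizes may diverge arbitrarily slowly.

## 4 Necessary sample sizes

**Theorem 2.** *Fix $K$ and $F$, and take any sequence of genotype models satisfying Condition 1(a) and (b) with $p\to\infty$. In each case below, there is $c>0$ such that*
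$$\liminf_{p\to\infty}\ \inf_{\widehat V}\ \sup\ \mathrm P(|\widehat V-V|>c)>0 .$$
*The supremum is over traits satisfying Condition 2, and $\widehat V$ may use the realized drift.*

*(a) $D\ge2$ and all $n_k=O(p)$.*

*(b) $D\ge3$, $n_1=O(p^{3/2})$, and $n_k=O(\sqrt p)$ for $k\ne1$.*

*(c) $n_1=O(p^{D/2})$, and no other population is sampled.*

*(d) All $n_k=O(p^{3/2})$, and $F$ has at most $(D-1)/2$ distinct entries.*

Applying (a) and (b) along subsequences, and Theorem 1 with $\varepsilon\to0$ slowly, gives the exact thresholds.

**Corollary 1.** *Assume Conditions 1–3 with $D\ge3$ and $p\to\infty$. Let $n_1=n$ and $n_k=n_z$ for $k\ne1$, where $n_z\le n=O(p^{3/2})$. Then $V$ is uniformly consistently estimable if and only if*
$$n/p\to\infty\qquad\text{and}\qquad n_z/\sqrt p\to\infty .$$

By (c), the small cohorts reduce the required size of the large one from $p^{D/2}$ to $p$, although they can be a vanishing fraction of the data. A tree with $K+1$ leaves gives at most $2K+1$ distinct entries of $F$. By (d), the number of populations must therefore grow linearly in $D$ when all cohorts have size $O(p^{3/2})$.

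## 5 Discussion

Under our model, the imperfect transfer of polygenic scores determines the whole decomposition of genetic variance, and the most economical design is unbalanced.

The result is a statement about sample complexity. The weights and the constant $\nu_0$ come from a compactness argument. We give no rate in $\varepsilon$ and have not studied numerical performance. Interpolation will be poorly conditioned when split times are close or $D$ is large. The biological assumptions also matter. Untyped causal variants, dominance, selection and gene-environment interaction beyond a change of scale can all affect genetic correlations, and our model excludes them.

Three problems remain open: the optimal dependence on $\varepsilon$, the exact number of populations needed, and whether admixed individuals in a common environment can replace the separate cohorts.

## Appendix A: Proof of the upper bound

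Constants in $\lesssim$ and $O(\cdot)$ depend only on $B$, $F$ and the degrees involved. Except in Section A.3, we use the standardized coordinates $\bar x$ and drop the bar. Thus $\mathrm E\mu_k=0$, $\mathrm E\mu_k\mu_l^T=F_{kl}I$, and
$$\phi_k(v)=\sigma_k\{f(\mu_k+Rv)-f(\mu_k)\},$$
where $R$ is the original $\Omega^{-1/2}\Sigma_1^{1/2}$. This matrix is bounded and block diagonal, with $\mathrm ERR^T=I$.

### A.1 Polynomials under drift

Give polynomials the inner product
$$\langle g,g'\rangle=\sum_m\langle\nabla^mg(0),\nabla^mg'(0)\rangle/m! .$$
The adjoint of multiplication by $g$ is $g(\partial)$. In each degree, multiplication is a multiple of tensor symmetrization, so it is bounded on the Hilbert tensor product uniformly in $p$.

The admissible monomials are orthonormal, and we call their linear combinations *multilinear*. Write $g\diamond g'$ for the multilinear part of $gg'$, $g_j$ for the part of $g$ of degree $j$, and $\tau_kg=g(\mu_k+\cdot)$. For multilinear $g$, we have $\mathrm E\|\tau_kg\|^2\lesssim\|g\|^2$.

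A *form* is a homogeneous polynomial. For a form $q$ of degree $d\ge2$, let $\delta(q)$ be the supremum of $\|a(\partial)q\|$ over unit forms $a$ with $0<\deg a<d$. For $d=1$, let it be the largest absolute coefficient. We use three facts.

**(F1)** If $q$ and $g$ are multilinear, the part of $q\otimes g$ on pairs of monomials meeting a common block has norm $O(\delta(q)\|g\|)$. Indeed, the monomials of $q$ meeting any one block have total norm $O(\delta(q))$. The same bound follows for $qg-q\diamond g$.

**(F2)** For any $g$ and $0<m<d$,
$$\Big\|\sum_{|\alpha|=m}\partial^\alpha q\otimes\partial^\alpha g/\alpha!\Big\|\lesssim\delta(q)\|g\|.$$
This tensor is the composition of $a\mapsto a(\partial)q$ with the adjoint of $a\mapsto a(\partial)g$. The second map has Hilbert–Schmidt norm $O(\|g\|)$.

**(F3)** If $X$ has independent, centered, bounded blocks and $g$ is multilinear, then $\mathrm Eg(X)^4\lesssim\|g\|^4$. This is Bonami's inequality. It follows by induction over blocks from Minkowski's inequality and the bound $\mathrm E(a+Z)^4\le(a^2+4\|Z\|_\infty^2)^2$ for centered $Z$.

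**Lemma A1.** *Let $q$ be a multilinear form of degree $d\ge1$ and $g$ a multilinear polynomial, both of bounded norm. Put $\delta=\delta(q)$. With errors in $L^2$ over the drift:*

*(i) $\tau_kq\diamond\tau_kg=\tau_k(q\diamond g)+F_{kk}^d\,\tau_k(q(\partial)g)+O(\delta)$.*

*(ii) For $W\in\{I,R\}$ and $1\le j\le d$,*
$$\langle(\tau_kq)_j\circ W,\ (\tau_lg)_j\circ W\rangle=\binom djF_{kl}^{d-j}\,(q(\partial)g)(\mu_l)+O(\delta).$$

*(iii) $\mathrm E\,\delta((\tau_kq)_j)^4\lesssim\delta^2$ for $1\le j\le d$.*

*Proof.* All three parts come from one expansion. Attach to each block a Hilbert space with a unit vector $\mathbf 1$. To coordinates $a,b$ of the block, attach bounded vectors $X_a,X'_b\perp\mathbf 1$ and $Y_{ab}$, with $\langle Y_{ab},\mathbf 1\rangle=\rho\,1\{a=b\}$.

Define $\Pi(x^S\otimes x^{S'})$ as a tensor product over blocks. The factor is $\mathbf 1$, $X_a$, $X'_b$ or $Y_{ab}$ according as the block meets neither set, only $S$ in $a$, only $S'$ in $b$, or both. Define $\widetilde\Pi$ by replacing $Y_{ab}$ with its component orthogonal to $\mathbf 1$, and $\Pi_0$ by replacing it with zero. These two maps are bounded: pairs meeting different sets of blocks have orthogonal images, and boundedly many pairs correspond to each set.

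Splitting each $Y_{ab}$ into its two components gives
$$\Pi(q\otimes g)=\sum_I\rho^{|I|}\,\widetilde\Pi(\partial_Iq\otimes\partial_Ig). \tag{2}$$
Apply (F1) to $I=\emptyset$ and (F2) to $0<|I|<d$. This yields
$$\Pi(q\otimes g)=\Pi_0(q\otimes g)+\rho^d\,\Pi_0(1\otimes q(\partial)g)+O(\delta).$$

For (i), use the space of random affine functions of the block. Take $X_a=X'_a=\mu_{ka}+x_a$ and $Y_{ab}=X_aX_b-x_ax_b$, so that $\rho=F_{kk}$.

For (ii), use random scalars, with $X=\mu_k$, $X'=\mu_l$ and $Y_{ab}=\mu_{ka}\mu_{lb}+z(WW^T)_{ab}$. Then $\rho=F_{kl}+z$, and the left side of (ii) is the coefficient of $z^j$ in $\Pi(q\otimes g)$. Since $\Pi_0$ does not depend on $z$, interpolation at $z=0,\dots,d$ proves the claim.

For (iii), the case $d=1$ is immediate. If $j=1<d$, then (F3) gives
$$\sum_a\mathrm E\,\partial_aq(\mu_k)^4\lesssim\sum_a\|\partial_aq\|^4\lesssim\delta^2 .$$
For $j\ge2$ and $0<m<j$, we must bound the operator norm of $N=(\partial_S\partial_{S'}q(\mu_k))_{|S|=m,|S'|=j-m}$. Apply (2) to the entries of $NN^T$, with $X=X'=\mu_k$ and $Y_{ab}=\mu_{ka}\mu_{kb}$. Summing their mean squares gives
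$$\mathrm E\|NN^T\|_F^2\lesssim\sum_{e=j-m}^{d-m}\Big\|\sum_{|I|=e}\partial_Iq\otimes\partial_Iq\Big\|^2\lesssim\delta^2$$
by (F2). ∎

*Proof of Proposition 1.* Apply (ii) to pairs of homogeneous parts of $f$. The polynomial $f_d(\partial)f_e$ equals $\|f_d\|^2$ if $d=e$, and has norm $O(\delta(f))$ otherwise. Hence
$$\langle(\phi_k)_j,(\phi_l)_j\rangle=\sigma_k\sigma_l\,\xi^{(j)}(F_{kl})/j!+O(\delta(f)).$$
Take $j=1$ for the first claim. For the second, take $k=l=1$ and sum over $j\ge1$. ∎

### A.2 The limit model

An *instance* is a model satisfying Conditions 1–3 together with its sample sizes. Fix an ultrafilter $\mathcal U$ on the set of instances along which $\nu\to\infty$. Limits over instances are taken along $\mathcal U$.

Let $\mathcal H$ be the algebra of families of polynomials of bounded degree and norm, modulo families whose norm tends to zero. Its subspaces of bounded degree are Hilbert spaces. Let $\mathcal M\subset\mathcal H$ consist of the classes with multilinear representatives. Let $\mathcal E$ be the Hilbert ultraproduct of the spaces $\mathbb R^p$, identified with the linear forms in $\mathcal H$. Evaluation at a point of $\mathcal E$ is an algebra homomorphism, continuous in each degree.

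We also take the ultraproduct of the probability spaces (Loeb, 1975). On it, a tight family of real random variables has a limit whose law is the weak limit of their laws. In particular, $o_p(1)$ terms vanish almost surely, and Fatou's inequality holds. A random family of polynomials with tight norms gives an element of $\mathcal H$ for almost every outcome.

Call a form in $\mathcal H$ *diffuse* if $\lim\delta=0$. Call an element *primitive* if it is a sum of a linear form and diffuse forms. Composition with a bounded matrix preserves primitivity.

**Lemma A2.**

*(i) If $q,q'$ are primitive, then $q(\partial)$ is a derivation of $\mathcal H$ and $q(\partial)q'=\langle q,q'\rangle$. Diffuse forms of degree at least two vanish on $\mathcal E$.*

*(ii) Let $G$ be a separable Hilbert space with orthonormal basis $(e_s)$. Let $J,J'$ be bounded maps from $G$ to primitives of bounded degree. The substitution $h[J]=h(Je_1,Je_2,\dots)$ extends continuously to polynomials $h$ on $G$ of bounded degree and finite norm, and*
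$$\langle h[J],h'[J']\rangle=\sum_m\frac1{m!}\big\langle\nabla^mh(0),\ (J^*J')^{\otimes m}\nabla^mh'(0)\big\rangle. \tag{3}$$

*(iii) There are at most countably many orthonormal forms $q_s\in\mathcal M$, of degrees $d_s\le D$, each either a coordinate or diffuse, such that $f=h[q]$. Here $h$ lies in the closed span $\mathcal A$ of the monomials of weighted degree at most $D$ whose coordinate factors belong to distinct blocks.*

*Proof.* (i) Let $q$ be a primitive form of degree $d$. Leibniz's rule gives
$$q(\partial)(gg')=\sum_\alpha(\partial^\alpha g)\,\{(\partial^\alpha q)(\partial)g'\}/\alpha! .$$
The terms with $0<|\alpha|<d$ sum to zero by (F2). The remaining terms give the derivation property. The formula for $q(\partial)q'$ follows by comparing degrees. Finally, $q(v)=\partial_v^dq/d!$, and $\partial_vq=0$ when $q$ is diffuse and $d\ge2$.

(ii) Move one factor at a time across the inner product and use (i). Two products of primitives are then orthogonal unless they have equally many factors. In that case their inner product is the permanent of the matrix of inner products of the factors. This is (3) for monomials. Linearity and continuity give the rest.

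(iii) By (F1), a product of diffuse multilinear forms and coordinates from distinct blocks lies in $\mathcal M$. We show by induction on $d$ that these products span a dense subspace of the forms of degree $d$ in $\mathcal M$.

Let $g$ be such a form, orthogonal to all the products. If $d=1$, orthogonality to every family of coordinates makes $g$ diffuse. Suppose $d\ge2$. Multiplying two of the products gives either another one or an element orthogonal to $\mathcal M$. By induction, $\langle g,aa'\rangle=0$ for all forms $a,a'\in\mathcal M$ of positive degrees summing to $d$. Choosing maximizing unit forms $a,a'$ in each instance shows that $g$ is diffuse. In both cases $g$ is orthogonal to itself, so $g=0$.

Thus countably many coordinates and diffuse forms suffice to approximate $f$. The diffuse forms of each degree make up a linear space orthogonal to all coordinates. Orthonormalize them and apply (3). ∎

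From now on, $G$ has one basis vector $e_s$ for each $q_s$. Let $Q$ be the orthogonal complement of $\{w\in G:\partial_wh=0\}$.

**Proposition A1.** *Almost surely, there are polynomials $h_k$ on $G$ of finite norm and degree at most $D$, and bounded maps $J_{kj}$ from $G$ to primitive forms of degree $j$, with the following properties.*

*(i) We have $\phi_k=\sigma_k\{h_k[\sum_{j=1}^DJ_{kj}]-h_k(0)\}$ and*
$$J_{kj}^*J_{lj}=\Lambda^{(j-1)}(F_{kl})/j!,\qquad \Lambda(t)=\Lambda_0\oplus\mathrm{diag}(d_st^{d_s-1}).$$
*The operator $\Lambda_0$ acts on the coordinate generators and is bounded, positive and injective. The diagonal part acts on the diffuse generators.*

*(ii) For every $k$ and $w\in G$, $\partial_wh_k=0$ if and only if $w\perp Q$.*

*(iii) For every $j\ge2$ and $w\in G$, $\nabla^jh_1(0)[w,\cdot]=0$ implies $\nabla^{j+1}h_1(0)[w,w,\cdot]=0$.*

*Proof.* (i) Put $m_k=(q_s(\mu_k))_s$ and $\Delta_k=\sum_{s\text{ diffuse}}F_{kk}^{d_s}\partial_s^2$. For a polynomial $g$ in finitely many variables, define
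$$\mathcal T_kg=(e^{-\Delta_k/2}g)(m_k+\cdot).$$
Suppose that in each monomial of $g$ the coordinate factors belong to distinct blocks. We claim that
$$\tau_k(g[q])=(\mathcal T_kg)[\tau_kq-m_k]. \tag{4}$$
This is clear for products of coordinates. For diffuse $q_s$, Lemma A1(i) and (iii), (F1) and Lemma A2(i) give
$$\tau_k(q_s\,g[q])=\tau_kq_s\cdot\tau_k(g[q])-F_{kk}^{d_s}\,\tau_k((\partial_sg)[q]).$$
The Hermite recursion $e^{-\Delta_k/2}(z_sg)=(z_s-F_{kk}^{d_s}\partial_s)e^{-\Delta_k/2}g$ then proves (4) by induction.

By Lemma A1(ii) and (iii), the elements $\tau_kq_s-m_{ks}$ are primitive and orthogonal, with norms between one and a constant. For $g\in\mathcal A$ with finitely many terms, (3) and (4) therefore give
$$\mathrm E\|\mathcal T_kg\|^2\le\mathrm E\|\tau_k(g[q])\|^2\lesssim\|g\|^2 .$$
So $\mathcal T_k$ and (4) extend to $\mathcal A$ by continuity in mean square.

Set $h_k=\mathcal T_kh$ and $J_{kj}e_s=(\tau_kq_s)_j\circ R$. Composing (4) with $R$ gives the representation of $\phi_k$. Lemma A1(ii) gives all inner products that involve a diffuse generator. For coordinate generators, only $j=1$ contributes, and the Gram matrix $\Lambda_0$ is a principal submatrix of $RR^T$. Its blocks are almost surely positive definite by Condition 1(c).

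(ii) Two properties of $\mathcal T_k$ pass from finite polynomials to $\mathcal A$ by continuity. It commutes with each $\partial_w$. Also, if $\deg g\le j$, then $\mathcal T_kg-g$ has degree less than $j$, and is zero when $j=0$. Here degree means ordinary degree on $G$.

Consequently, on the closed subspace $\{w:\deg\partial_wh\le j\}$, the difference $\partial_wh_k-\partial_wh$ has degree less than $j$. This holds almost surely on a countable dense subset, and hence on the whole subspace. So $\partial_wh_k$ and $\partial_wh$ are both zero or have the same leading part.

(iii) We first show that each coordinate of $m_1$ has a nonatomic conditional law given the others. Let $g$ be any polynomial in finitely many diffuse generators. Since $g[q]$ has multilinear representatives, $(g[q])(\mu_1)$ has mean $g(0)$. Taking constant terms in (4) gives $\mathrm E(e^{-\Delta_1/2}g)(m_1)=g(0)$. These moments identify the diffuse coordinates of $m_1$ as independent $N(0,t_1^{d_s})$ variables.

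A diffuse form is unchanged in $\mathcal H$ if we delete its monomials that meet finitely many given blocks. The diffuse coordinates of $m_1$ are therefore independent of the remaining ones. The remaining ones are independent across blocks and have a density within each block, by Condition 1(c). This proves nonatomicity.

Fix $s$. By construction, $h_1=g(m_{1s}e_s+\cdot)$ for a polynomial $g$ that is measurable with respect to the other coordinates of $m_1$. Condition on those, and put $N(t)=\nabla^jg(te_s)$. Call $t$ bad if some $w_t$ satisfies
$$N(t)[w_t,\cdot]=0,\qquad N'(t)[w_t,w_t,\cdot]\ne0 .$$
Suppose uncountably many $t$ are bad. By separability, some pair $(t,w_t)$ is a limit of other pairs $(t',w_{t'})$. Symmetry gives $\{N(t')-N(t)\}[w_t,w_{t'},\cdot]=0$. Dividing by $t'-t$ and passing to the limit gives a contradiction.

Thus $m_{1s}$ is almost surely not bad. The event is analytic, so Fubini's theorem applies. Since $N'(m_{1s})=\nabla^{j+1}h_1(0)[e_s,\cdot]$, taking all $s$ proves (iii). ∎

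Part (iii) is an infinite-dimensional relative of a classical property of polynomials with degenerate Hessian (Gordan and Noether, 1876).

### A.3 Sampling errors

**Lemma A3.** *We have $\|\widehat M-\nabla^2\phi_1(0)\|_{\rm op}=o_p(1)$. Let $u$ have boundedly many columns and be computed without the batch in question. Then replacing each $\widehat\phi$ by $\phi$ changes*
$$T(\widehat\phi_1,u),\qquad u^TT(\widehat\phi_k,u)\quad(0\le k\le D),\qquad T(\widehat\phi_0,u)^TT(\widehat\phi_k,u)\quad(2\le k\le D)$$
*by $o_p(1)$ in Frobenius norm.*

*Proof.* Work in the original coordinates. Given the drift and the $\widehat\Sigma$'s, the mean of $\widehat\phi_k$ is
$$\bar\phi_k(v)=\sigma_k\{f(\mu_k+W_kv)-f(\mu_k)\},\qquad W_k=\Sigma_k(\widehat\Sigma_k+\kappa I)^{-1}\widehat\Sigma_1^{1/2}.$$
The resolvent identity gives
$$\|\Sigma_{ki}(\widehat\Sigma_{ki}+\kappa I)^{-1}-I\|\le\frac{\|\widehat\Sigma_{ki}-\Sigma_{ki}\|}\kappa+\frac\kappa{\lambda_{\min}(\Sigma_{ki})+\kappa}.$$
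Hence $W_{ki}-\Sigma_{1i}^{1/2}\to0$ in $L^2$, uniformly in $i$. These matrices are independent across blocks. Moreover, the coefficients of $f(\mu_k+\cdot)$ on a given set of blocks depend only on the drift outside that set. Summing over sets gives $\mathrm E\|\bar\phi_k-\phi_k\|^2\to0$.

Now condition also on $u$. By (F3), the conditional fourth moment of $\tilde y$ is $O_p(1)$. The blocks of $\tilde x$ are independent, centered and $O(\kappa^{-1})$. By Cauchy–Schwarz and (F3), each column of $T(\widehat\phi_k,u)$ has covariance at most $O_p(\varsigma_k)I$, where
$$\varsigma_k=\kappa^{-2D}/n_k=\nu^{1/4}/n_k .$$
The conditional mean squared errors of the three statistics about their means are therefore $O_p(p\varsigma_1)$, $O_p(\varsigma_k)$ and $O_p(p\varsigma_0\varsigma_k+\varsigma_0+\varsigma_k)$. The last bound uses independence of the cohorts. All three tend to zero.

For a unit vector $v$, the truncated variable $\tilde y(v^T\tilde x)^2$ has subexponential norm $O(\nu^{1/4}\kappa^{-2})$. Bernstein's inequality on a $1/4$-net bounds the fluctuation of $\widehat M$ by $O_p(\nu^{1/4}\kappa^{-2}\sqrt{p/n_1})$. The truncation bias is $O_p(\nu^{-1/4}\kappa^{-2})$. Deleting diagonal blocks at most doubles these bounds. Both tend to zero because $D\ge2$. ∎

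### A.4 Proof of Theorem 1

Fix an outcome for which Proposition A1 holds and the errors in Lemma A3 vanish for every $r$. Write $J_k=J_{k1}$ and $U=\overline{J_1Q}\subset\mathcal E$. By Lemma A2(i),
$$\phi_k(v)=\sigma_k\{h_k(J_k^*v)-h_k(0)\},\qquad v\in\mathcal E. \tag{5}$$

**The learned scores span $U$.** Let $U'$ be the closed span of the vectors produced by all rounds of Step 1. By (5), the range of $[\nabla^2\phi_1(0),T(\phi_1,u)]$ lies in $U$. Each appended vector has a positive singular value, so induction gives $U'\subset U$.

The Frobenius norm of this matrix is $O(\|\phi_1\|)$, whatever the size of $u$. After round $\ell$, its part orthogonal to the enlarged system therefore has operator norm at most $1/\ell+O(\|\phi_1\|/\sqrt\ell)$. Letting $\ell\to\infty$ shows that $U'$ contains

- the range of $\nabla^2\phi_1(0)$, and
- every vector $\nabla\partial_{v_1}\cdots\partial_{v_j}\phi_1(0)$ with $j\ge0$ and $v_1,\dots,v_j\in U'$.

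We claim that $\nabla^j\phi_1(0)[v,\cdot]=0$ on $\mathcal E$ for all $v\perp U'$ and $j\ge1$. This holds for $j=1,2$. Assume it for some $j\ge2$. Since $J_1$ is injective, $J_1^*$ has dense range. Proposition A1(iii) and polarization then show that $\nabla^{j+1}\phi_1(0)$ vanishes when two arguments are orthogonal to $U'$. By the second property above, it also vanishes when one argument is orthogonal to $U'$ and the others lie in $U'$. This proves the claim.

Thus $v\perp U'$ implies $\partial_{J_1^*v}h_1=0$, so $v\perp U$ by Proposition A1(ii). Hence $U'=U$.

**The correlation matrices converge.** Define operators $C(t)$ on $U$ and $\widetilde J_k:U\to\mathcal E$ by
$$\langle J_1w,C(t)J_1w'\rangle=\langle w,\Lambda(t)w'\rangle,\qquad \widetilde J_kJ_1w=J_kw,\qquad w,w'\in Q.$$
They are bounded, because each coefficient of $\Lambda$ is positive and dominated by a multiple of $\Lambda(t_1)=J_1^*J_1$. The polynomial $C$ has degree less than $D$, and
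$$(t/t_1)^{D-1}I\preceq C(t)\preceq I\quad(0<t\le t_1),\qquad \widetilde J_k^*\widetilde J_l=C(F_{kl}),\qquad P_U\widetilde J_k=C(t_k).$$

Let $T_k=T(\phi_k,u)$ for the complete system $u$, which is an orthonormal basis of $U$. This operator is Hilbert–Schmidt. Put $A_k=P_UT_k$.

For $w\in Q$, the vectors $P_QJ_k^*J_1w=P_Q\Lambda(t_k)w$ are dense in $Q$, since $\Lambda(t_k)$ is positive and injective. By Proposition A1(ii), $h_k$ depends only on the projection onto $Q$, and its gradients span a dense subspace of $Q$. By (5), the range of $T_k$ is therefore dense in $\widetilde J_kU$. It follows that $A_k$ has dense range in $U$ and
$$T_k=\widetilde J_kC(t_k)^{-1}A_k .$$

As $r\to\infty$, the truncated operators in Step 2 converge to $T_k$ and $A_k$ in Hilbert–Schmidt norm. Put $\Theta_k=A_kA_k^*(A_kA_k^*+\lambda I)^{-1}$. Since $F_{0k}=t_0$,
$$\widehat Z_0^T\widehat Z_k\to\Theta_0C(t_0)^{-1}C(F_{0k})C(t_k)^{-1}\Theta_k=\Theta_0C(t_k)^{-1}\Theta_k .$$
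As $\lambda\to0$, the self-adjoint contractions $\Theta_k$ converge strongly to $I$. Continuous functional calculus preserves bounded strong convergence of self-adjoint operators, and $\psi(C(t_k)^{-1})=C(t_k)$. In this iterated limit, $\widehat C_k\to C(t_k)$ strongly. Hence
$$\widehat\Gamma(z)\to\Gamma(z)=\int_0^zC(t_1+t)\,dt$$
strongly, with uniformly bounded norms for each $z$.

**The variance components are recovered.** Apply (3) with $J=\sum_jJ_{1j}$ and $J'=\sum_jz^jJ_{1j}$. Taylor's formula gives $J^*J'=\int_0^z\Lambda(t_1+t)\,dt$. Put $\Phi_m=J_1^{\otimes m}\nabla^mh_1(0)\in U^{\otimes m}$. Then
$$\sum_jV_jz^j=\langle\phi_1,\phi_1(z\,\cdot)\rangle=\sum_{m=1}^D\frac1{m!}\langle\Phi_m,\Gamma(z)^{\otimes m}\Phi_m\rangle .$$
By (5) and Lemma A3, $\widehat\Phi_m$ is the restriction of $\Phi_m$ to the scores found in $r$ rounds. It converges to $\Phi_m$ in norm. Therefore, almost surely,
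$$\lim_{\lambda\to0}\ \lim_{r\to\infty}\ \lim_{\mathcal U}\ (\widehat V_j^{r,\lambda}-V_j)=0. \tag{6}$$

**One set of weights works for all instances.** Let
$$\mathcal R_{r,\lambda}=\mathrm E\min\{1,\max_j|\widehat V_j^{r,\lambda}-V_j|\}.$$
The ultrafilters along which $\nu\to\infty$ form a compact subset $\mathcal K$ of the Stone–Čech compactification of the set of instances. Each $\mathcal R_{r,\lambda}$ extends to a continuous function on $\mathcal K$.

By (6) and dominated convergence, $\inf_{r,\lambda}\int\mathcal R_{r,\lambda}\,d\pi=0$ for every Radon probability measure $\pi$ on $\mathcal K$. Hence some finite convex combination $\bar{\mathcal R}$ is below $\varepsilon^2/2$ on $\mathcal K$. Otherwise, Hahn–Banach separation of the convex hull from the open set $\{g:g<\varepsilon^2/2\}$ would give a measure $\pi$ with all these integrals at least $\varepsilon^2/2$.

There is then a $\nu_0$ such that $\bar{\mathcal R}\le\varepsilon^2/2$ whenever $\nu\ge\nu_0$. If not, the exceptional instances would support an ultrafilter in $\mathcal K$.

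If a weighted median errs by more than $\varepsilon$, then estimators carrying at least half of the weight do so. Markov's inequality bounds the probability by $2\bar{\mathcal R}/\varepsilon\le\varepsilon$. Finally, $u$ has at most $r^2$ columns, so each of the finitely many estimators takes polynomial time. ∎

## Appendix B: Proof of the lower bounds

We use standardized coordinates and compare two priors $H_0$ and $H_1$ on the trait, both independent of the drift. Phenotypes may be multiplied by a fixed constant. It therefore suffices that $\|f\|$ and the fourth moment of the error are bounded with prior probability tending to one. Below, $\theta>0$ is a small constant. Implicit constants may also depend on $K$ and on the constants in the sample size assumptions.

### B.1 Parts (b), (c) and (d)

Use only the first coordinate of each block, and note that $L\asymp p$. Given $\xi(t)=\sum_{d=1}^Dc_dt^d$ with positive coefficients, draw independent $f_S\sim N(0,c_d/\binom Ld)$ for $|S|=d$.

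For genotypes $x,x'$, let $z_i$ be the product of their coordinates in block $i$. Let $\Psi_d(z)$ be the average of all products of $d$ distinct $z_i$. For every real $a$, the prior covariance is
$$\mathrm{Cov}\{f(x),f(x')\}=\sum_dc_d\Psi_d(z)=\sum_{j\ge0}\frac{\xi^{(j)}(a)}{j!}\Psi_j(z-a). \tag{7}$$
For distinct individuals from populations $k$ and $l$, the $z_i$ are independent and bounded, with mean $F_{kl}$. Thus $\mathrm E\Psi_j(z-F_{kl})^2=O(p^{-j})$. For $x=x'$ in population 1, the same holds with mean $t_1+1$.

Given the drift, $V$ is a Gaussian quadratic form. Its mean is the difference between the averages of (7) over identical and over independent genotypes. Its variance is at most twice the variance of (7) over independent genotypes. Hence $V\to\xi(t_1+1)-\xi(t_1)$ in probability.

Take $\xi_0=t+\dots+t^D$ under $H_0$ and $\xi_1=\xi_0+\theta\eta$ under $H_1$. Here $\eta(0)=0$ and
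$$\eta'(t)=(t-t_1)^2\ \text{ in (b)},\qquad (t-t_1)^{D-1}\ \text{ in (c)},\qquad \prod_a(t-a)^2\ \text{ in (d)},$$
where the product runs over the distinct entries of $F$. In each case, $\deg\eta\le D$ and the two limits of $V$ differ by a positive multiple of $\theta$.

All scales equal one, except under $H_1$ in (b), where $\sigma_k=\xi_0'(t_k)/\xi_1'(t_k)$. Note that this gives $\sigma_1=1$. Under $H_0$, intercepts and errors are independent standard normal variables. Under $H_1$, the intercept vector is centered normal with covariance
$$I-\big(\sigma_k\sigma_l\xi_1(F_{kl})-\xi_0(F_{kl})\big)_{k,l}.$$
Each error is centered normal with variance $1+O(\theta)$. This variance depends on the individual's population and genotype, and is chosen so that the prior predictive variance of $y$ given $x$ is the same as under $H_0$.

Given the drift and all genotypes, the phenotype vector is Gaussian under both priors. Its two covariance matrices are at least $I/2$ and have equal diagonals. In (7), their off-diagonal entries agree up to the following orders in $j$:

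- In (b), order two within population 1, order one between population 1 and the others, and order zero elsewhere.
- In (c), order $D-1$.
- In (d), order two everywhere.

The Kullback–Leibler divergence is bounded by a constant times the squared Frobenius distance between these matrices. With $n_z=\max_{k\ne1}n_k$, its expectation in the three cases is at most a constant times
$$\theta^2\Big(\frac{n_1^2}{p^3}+\frac{n_1n_z}{p^2}+\frac{n_z^2}p\Big),\qquad \theta^2\frac{n_1^2}{p^D},\qquad \theta^2\frac{\max_kn_k^2}{p^3}.$$
Each is $O(\theta^2)$. For small $\theta$, the total variation distance is at most $1/2$, which proves these parts. ∎

### B.2 Part (a)

Divide the blocks into two halves, each with order $p$ coordinates, and write $x=(x_{\rm I},x_{\rm II})$. Put $m=2(K+1)$ and
$$f(x)=\sum_{s=1}^r(g_s^Tx_{\rm I})(g_s'^Tx_{\rm II}),$$
where all entries of $g_s,g_s'$ are independent $N(0,\theta^2/p)$. Take $r=m$ under $H_0$ and $r=m+1$ under $H_1$.

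**Isolating one product.** Given the drift, choose in each half a subspace of dimension $K+1$ containing that half of every $\mu_k$. The coordinates of the columns $(g_s,g_s')$ in these subspaces form an $m\times r$ Gaussian matrix $N$.

An orthogonal transformation of the $r$ columns leaves $f$ unchanged. Choose one, depending only on $N$, that turns $N$ into $(NN^T)^{1/2}$, followed under $H_1$ by a zero column. The other coordinates remain independent Gaussians, independent of $N$.

Let $f^\circ$ be the sum of the first $m$ products after this transformation. Then $f=f^\circ$ under $H_0$. Under $H_1$,
$$f=f^\circ+ab,\qquad a=g^Tx_{\rm I},\quad b=g'^Tx_{\rm II}.$$
Given the drift and $f^\circ$, the vectors $g,g'$ are independent Gaussians on the complements of the two subspaces. In particular, $a$ and $b$ are centered in every population. Also,
$$\mathrm{Var}_1(f^\circ+ab)-\mathrm{Var}_1f^\circ=\mathrm{Var}_1a\cdot\mathrm{Var}_1b+o_p(1),$$
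which exceeds a positive multiple of $\theta^4$ with probability tending to one.

The two laws of the pair (drift, $f^\circ$) differ only through $pNN^T/\theta^2$. This matrix is Wishart with $m$ or $m+1$ degrees of freedom. Both densities are positive on the positive definite cone, so the two laws share a component of mass $c_0>0$ depending only on $m$. It now suffices to make the data laws, given the drift and $f^\circ$, differ by at most $1/2$ in total variation. The two error probabilities then sum to at least $c_0/2-o(1)$.

**Hiding the product.** Under $H_0$, let $y=f^\circ+ee'$ with independent standard normal $e,e'$. Under $H_1$, let
$$y=f^\circ+(a+e)(b+e'),$$
where $e,e'$ are independent centered normals with variances $1-\mathrm{Var}_ka$ and $1-\mathrm{Var}_kb$. With prior probability tending to one, the matrices $(g_s)$ and $(g_s')$ have operator norm at most $2\theta$. On that event, this defines an error with conditional mean zero and bounded fourth moment, for every drift.

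Restrict the law of $(g,g')$ to the event that both vectors have norm at most $2\theta$ and fourth-power sum $O(\theta^4/p)$. This event has probability tending to one. Reveal the pair $(a+e,b+e')$ multiplied by an independent random sign, which determines $y$. Under $H_0$, the corresponding pair is standard normal.

Let tildes denote an independent draw from the restricted prior. In population $k$, put $v=\mathrm{Var}_ka$, $\tilde v=\mathrm{Var}_k\tilde a$ and $c_k=\mathrm{Cov}_k(a,\tilde a)$. Define $c_k'$ in the same way from $b,\tilde b$. The inner product under $N(0,1)$ of the likelihood ratios of $N(a,1-v)$ and $N(\tilde a,1-\tilde v)$ is Mehler's kernel
$$\mathsf K(a,\tilde a)=(1-v\tilde v)^{-1/2}\exp\Big\{\frac{2a\tilde a-\tilde va^2-v\tilde a^2}{2(1-v\tilde v)}\Big\}.$$
For a centered Gaussian pair with these variances and covariance $c_k$, its mean is $(1-c_k)^{-1}$. We claim that for the actual genotypes,
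$$\mathrm E_k\,\mathsf K(a,\pm\tilde a)=(1\mp c_k)^{-1}+O(\theta^4/p). \tag{8}$$

The pair $(a,\tilde a)$ is a sum of independent centered block terms. They have bounds $\rho_i$ with $\sum\rho_i^2=O(\theta^2)$ and $\sum\rho_i^4=O(\theta^4/p)$. Replace them one at a time by Gaussians with the same covariance. Derivatives of $\mathsf K$ up to order six are $O(e^{2(a^2+\tilde a^2)})$. All intermediate sums are sub-Gaussian with variance proxy $O(\theta^2)$, so these derivatives have bounded expectations.

Step $i$ changes the mean by a third-order term plus $O(\rho_i^4)$. The third-order term is $O(\rho_i^3)$ times the mean of $\nabla^3\mathsf K$ at an intermediate sum. Since $\mathsf K$ is even, $\nabla^3\mathsf K$ has mean zero at every centered Gaussian pair. A second replacement therefore bounds its mean at an intermediate sum by $O(\sum\rho_j^3)$. The total error is
$$O\Big\{\sum\rho_i^4+\Big(\sum\rho_i^3\Big)^2\Big\}=O(\theta^4/p),$$
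which proves (8).

The two halves of the genome are independent. Averaging over the hidden sign, the inner product of two single-observation likelihood ratios is
$$\frac12\sum_\pm\frac1{(1\mp c_k)(1\mp c_k')}+O(\theta^4/p)\le\exp\{O(c_k^2+c_k'^2+\theta^4/p)\}.$$
The terms linear in $c_k$ and $c_k'$ have cancelled.

Raise this bound to the power $n_k$ and multiply over $k$. We may then drop the restriction on $(\tilde g,\tilde g')$, at the cost of a factor $1+o(1)$. Given $(g,g')$, each of $c_k,c_k'$ is now centered normal with variance $O(\theta^4/p)$. Since $n_k=O(p)$, Hölder's inequality bounds the chi-square divergence by $O(\theta^4)+o(1)$. For small $\theta$, the total variation distance is below $1/2$. ∎

## References

Balding, D. J. and Nichols, R. A. (1995). A method for quantifying differentiation between populations at multi-allelic loci and its implications for investigating identity and paternity. *Genetica*, 96, 3–12.

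Barton, N. H. and Turelli, M. (2004). Effects of genetic drift on variance components under a general model of epistasis. *Evolution*, 58, 2111–2132.

Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

De, A. and Servedio, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proceedings of STOC*.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101, 269–284.

Erman, D., Sam, S. V. and Snowden, A. (2019). Big polynomial rings and Stillman's conjecture. *Inventiones Mathematicae*, 218, 413–439.

Gordan, P. and Noether, M. (1876). Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. *Mathematische Annalen*, 10, 547–568.

Herry, R., Malicet, D. and Poly, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.

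Hill, W. G., Barton, N. H. and Turelli, M. (2006). Prediction of effects of genetic drift on variance components under a general model of epistasis. *Theoretical Population Biology*, 70, 56–62.

Hivert, V. et al. (2021). Estimation of non-additive genetic variance in human complex traits from a large sample of unrelated individuals. *American Journal of Human Genetics*, 108, 786–798.

Kalai, A. T., Samorodnitsky, A. and Teng, S.-H. (2009). Learning and smoothed analysis. *Proceedings of FOCS*.

Kane, D. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Annals of Probability*, 45, 1612–1679.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Legarra, A., Garcia-Baccino, C. A., Wientjes, Y. C. J. and Vitezica, Z. G. (2021). The correlation of substitution effects across populations and generations in the presence of nonadditive functional gene action. *Genetics*, 219.

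Loeb, P. A. (1975). Conversion from nonstandard to standard measure spaces and applications in probability theory. *Transactions of the American Mathematical Society*, 211, 113–122.

Patterson, N. et al. (2012). Ancient admixture in human history. *Genetics*, 192, 1065–1093.

Young, A. I. and Durbin, R. (2014). Estimation of epistatic variance components and heritability in founder populations and crosses. *Genetics*, 198, 1405–1416.

Zhao, B., Yang, X. and Zhu, H. (2022). Estimating trans-ancestry genetic correlation with unbalanced data resources. arXiv:2203.12154.

Zuk, O., Hechter, E., Sunyaev, S. R. and Lander, E. S. (2012). The mystery of missing heritability: Genetic interactions create phantom heritability. *Proceedings of the National Academy of Sciences*, 109, 1193–1198.
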